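\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}

\title{\LARGE \bf Collusion of High-Gain Sliding-Mode Extremum Seekers\\ in Duopoly Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a duopoly in which each player applies the classical sliding-mode extremum seeker to its own payoff. We prove that the players can be led away from the Nash equilibrium to a specific Pareto-efficient point, Roemer's Kantian equilibrium. They reach a small neighborhood of it in finite time and stay there, without models, communication, or synchronization. The result covers asymmetric, nonquadratic games with quasi-concave payoffs, nonvanishing externalities, and a regular contract curve. It requires high gains, narrow switching bands, well-separated frequencies, and an initial payoff of the slower player above a threshold, which in linear price competition is its Nash payoff. In the symmetric linear price game we show, on explicit sets of initial prices, that any two distinct frequencies suffice, and that a single sliding-mode player brings any accurate constant-speed hill climber close to the cartel price. The proofs use time-scaling, averaging for differential inclusions, and estimates of the slipping between switching surfaces.
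\end{abstract}

\section{INTRODUCTION}

The Nash equilibrium is the usual prediction for players who optimize independently. Extremum seeking (ES) supports this prediction when no model is available: under a stability condition, players who probe their own payoffs with sinusoids of different frequencies converge to a neighborhood of it \cite{FKB}.

Sliding modes offer another route to ES. Following Korovin and Utkin \cite{KU}, a relay forces the payoff to track an increasing ramp. A periodic switching function removes the need to know the sign of the gradient \cite{DO,POA,OPH}. Pan, Acarman, and \"Ozg\"uner proposed this tracking mechanism for computing Nash equilibria \cite{PAO}.

More recently, Rodrigues, Oliveira, Krsti\'c, and Ba\c{s}ar \cite{ROKB} sought finite-time Nash equilibrium seeking in a quadratic duopoly by combining relays with sinusoids. Their update rate is $K_i\sgn(y_i\sin\omega_it)$, where $y_i$ is the measured payoff. Their analysis interchanges the sign and the average, which is not valid. While $y_i>0$, as in their example, the rate is $K_i\sgn(\sin\omega_it)$ and the estimate is periodic. Their underlying question therefore remains: where do independent sliding-mode seekers take a duopoly?

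We answer it for the established law of \cite{DO,POA}, in the high-gain regime for which that law was designed. Theorem~\ref{th:main} treats general regular duopolies with well-separated frequencies. If the slower player starts above a threshold payoff, every solution reaches and stays near the additive Kantian equilibrium \cite{Roemer}, which is Pareto efficient. The switching phases are arbitrary, and small measurement errors are allowed. For symmetric linear price competition, Theorem~\ref{th:sym} replaces separated frequencies by distinct ones, and Theorem~\ref{th:one} replaces the second seeker by an arbitrary constant-speed hill climber. In that game, each theorem admits initial conditions arbitrarily close to the Nash equilibrium, with a tuning that depends on them.

Other departures from Nash play are known. ES can be steered by a player who uses its rival's dither frequency \cite{Tang}, and nested ES can converge to a Stackelberg equilibrium \cite{Ratto}. The closest economic precedents are trial-and-error rules, under which players who move in simultaneous steps can reach cooperative outcomes \cite{HNO,LW}. Correlated experiments produce conjectural-variations equilibria \cite{Light}, and pricing algorithms can be designed to collude \cite{MdB}. Banchio and Mantegazza \cite{BM} use a discontinuous fluid model to explain partial cooperation of Q-learners through spontaneous coupling. Here the algorithm is an unmodified single-agent optimizer, the switchings are not synchronized, and the limit is efficient and identified even in asymmetric games.

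The analysis cannot be confined to sliding motions, since two increasing ramps cannot both be tracked at the Pareto frontier. The outcome is decided by how the relays slip across their switching surfaces. We bound this slipping for every solution, including those that are not unique.

\section{Duopoly Game with Smooth Payoffs: General Formulation}

Players P1 and P2 choose $\theta=(\theta_1,\theta_2)$ in an open convex set $D$ and receive smooth payoffs $J_1(\theta),J_2(\theta)$. Throughout, $j$ denotes the rival of $i$. We suppose that the externalities $\partial_jJ_i$ do not vanish, orient the actions so that they are positive, and put
\begin{equation}
b_i=\partial_jJ_i>0,\qquad r_i=-\partial_iJ_i/b_i .
\end{equation}
Thus $\dot J_i=b_i(\dot\theta_j-r_i\dot\theta_i)$. At a Nash equilibrium $\theta^*$, the vector $r=(r_1,r_2)$ vanishes. At an additive \emph{Kantian equilibrium} $\theta^\circ$, neither player gains if both actions are shifted by the same amount, so $r=(1,1)$. We write $J_i^\circ=J_i(\theta^\circ)$ and define
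\begin{align*}
\Gamma&=\{\theta\in D: -1\le r_1=r_2\le1\},\\
\cC&=\{\theta\in D: r_1r_2=1,\ r_1>0\},\\
\cC_i&=\cC\cap\{r_i\ge1\}.
\end{align*}
The set $\cC$ is the \emph{contract curve}, on which the two payoff gradients point in opposite directions.

\subsection{Distributed Variable Structure Actions}

Each player uses the law
\begin{equation}\label{eq:law}
\begin{aligned}
\dot\theta_i&=K_iu_i,\qquad u_i\in\Sgn\sin(\pi\sigma_i/\epsilon_i),\\
\sigma_i&=J_i(\theta)+n_i(t)-\rho_it-\phi_i .
\end{aligned}
\end{equation}
Here $K_i,\rho_i,\epsilon_i>0$ are the gain, the ramp slope, and the band width. The offset $\phi_i$ is arbitrary, and $n_i$ is a measurable error. The map $\Sgn$ is the sign with $\Sgn0=[-1,1]$. A solution is any absolutely continuous function satisfying (\ref{eq:law}) almost everywhere, so all Filippov solutions are included.

We measure $\theta_i$ in units of $K_i$, so that $K_1=K_2=1$. All the definitions above refer to these units. In the original units the Kantian shift has direction $(K_1,K_2)$. Reversing the orientation of an action only changes $\phi_i$. We parametrize the tuning by
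\begin{equation}\label{eq:tuning}
\rho_i=\mu\bar\rho_i,\quad \epsilon_1=\lambda\epsilon,\quad \epsilon_2=\epsilon,\quad |n_i|\le\eta\epsilon,
\end{equation}
with $\bar\rho_i>0$ fixed. After a change of time, small $\mu$ is the same as high gain at fixed ramp slopes. For a constant payoff, relay $i$ oscillates at frequency $\omega_i=\pi\rho_i/\epsilon_i$. Hence $\omega_2/\omega_1=\lambda\bar\rho_2/\bar\rho_1$, and small $\lambda$ makes P2 the slower player.

\subsection{Time-Scaling Procedure}

Let $\tau=t/\epsilon$, freeze $b_i$ and $r_i$ at a point $\theta$, set $n_i=0$, and put $s_i=\sigma_i/(\epsilon b_i)$. With a prime denoting $d/d\tau$, the \emph{frozen system} is
\begin{equation}\label{eq:fast}
s_i'=u_j-r_iu_i-p_i,\qquad u_i\in\Sgn\sin(\pi s_i/\ell_i),
\end{equation}
where $p_i=\rho_i/b_i$, $\ell_1=\lambda/b_1$, and $\ell_2=1/b_2$.

A Lipschitz function has zero derivative almost everywhere on each level set. Hence, almost everywhere, $s_i'\ne0$ implies $u_i=\pm1$, and
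\begin{equation}\label{eq:F}
F_i'=u_is_i',\qquad F_i:=\operatorname{dist}(s_i,2\ell_i\mathbb Z)\in[0,\ell_i].
\end{equation}
If $|u_j-p_i|\le|r_i|$ on a time interval, then $F_i'=-\sgn(r_i)|s_i'|$ there. Over that interval, therefore,
\begin{equation}\label{eq:var}
\textstyle\int|s_i'|\,d\tau\le\ell_i .
\end{equation}

\subsection{Average Closed-Loop System}

The frozen system can have several long-run behaviors, so its average is set-valued. Let $U(\theta)$ be the closed convex hull of all limits of $T_n^{-1}\int_0^{T_n}u^n\,d\tau$, where $T_n\to\infty$ and each $u^n$ comes from a solution of (\ref{eq:fast}). We write $\langle\cdot\rangle$ for such limit means, passing to subsequences when needed.

An \emph{average solution} is a Lipschitz solution of $\dot\theta=\bar u\in U(\theta)$. It satisfies
\begin{equation}\label{eq:nu}
\dot J_i=b_i(p_i+\nu_i),\qquad \nu_i:=\bar u_j-r_i\bar u_i-p_i .
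\end{equation}
For a limit mean, $\nu_i=\langle s_i'\rangle$ is the slip rate of relay $i$. The bounds on $\nu_i$ below are linear in $\bar u$, so it suffices to prove them for limit means. A bound ``on a set'' holds at each of its points for every $\bar u\in U(\theta)$.

The next lemma uses a standard averaging argument for singularly perturbed inclusions; see \cite{Grammel}.

\begin{lemma}\label{lem:avg}
Fix $\mu,\lambda,T>0$ and compact subsets $Y\subset X'$ and $Q$ of $D$. Suppose that every average solution starting in $X'$ stays in $Q$ and lies in the interior of $Y$ for $t\ge T$. Then, for small $\epsilon$ and $\eta$, every solution of (\ref{eq:law}) starting in $X'$ exists for all time and lies in $Y$ for $t\ge T$.
\end{lemma}

\textit{Proof:} We first show that a uniform limit $\theta(t)\in D$ of solutions with $\epsilon,\eta\to0$ is an average solution. Fix a time $t_0$ of differentiability, a vector $v$, and $M>\max\{v\cdot\bar u:\bar u\in U(\theta(t_0))\}$. By the definition of $U$, there is $\tau_0$ such that the mean of $v\cdot u$ over $[0,\tau_0]$ is less than $M$ for every frozen solution at $\theta(t_0)$.

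The same bound holds for (\ref{eq:law}) on each window of length $\epsilon\tau_0$, provided that $\eta$ is small and the state is close to $\theta(t_0)$. Otherwise we could pass to a limit, uniformly in $s$ modulo its periods and weakly in $u$, and obtain a frozen solution with mean at least $M$. Summing over windows gives $v\cdot\dot\theta(t_0)\le M$. By convexity, $\dot\theta(t_0)\in U(\theta(t_0))$.

The Arzel\`a--Ascoli theorem now shows that, for small $\epsilon$ and $\eta$, all solutions from $X'$ stay near $Q$ on $[0,2T]$ and lie in $Y$ on $[T,2T]$. Since the offsets are arbitrary and $Y\subset X'$, this conclusion can be applied again at $T,2T,\ldots$. \hfill$\square$

\subsection{Sliding and Slipping}

\begin{lemma}\label{lem:lock}
If $|r_i|\ge1+p_i$, then $\nu_i=0$. If $S\subset D$ is compact and disjoint from $\Gamma\cup\cC_j$, there is $c>0$ such that $\dot J_i\ge c\mu$ on $S$ for small $\mu$, uniformly in the band widths. If also $r_1r_2\ne1$ on $S$, then $\nu_1=\nu_2=0$ there.
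\end{lemma}

\textit{Proof:} The first claim follows from (\ref{eq:var}). For the others, it suffices by compactness to work near one point of $S$.

Suppose that one of $|r_1|,|r_2|$ exceeds $1$ at this point, and label the players so that it is $|r_1|$. Then $|s_1'|$ is bounded below whenever it is nonzero. By (\ref{eq:var}), $s_1'=0$ outside a set of times of bounded measure. When $s_1'=0$,
\[
s_2'=\beta u_2-d,\quad \beta=1/r_1-r_2,\quad d=p_2+p_1/r_1 .
\]
If $\beta\neq0$ at the point, then $u_2s_2'=\sgn(\beta)|s_2'|$ at those times. Since $\langle u_2s_2'\rangle=0$ by (\ref{eq:F}), we get $\nu_2=0$.

If $\beta=0$ at the point, only $i=2$ needs proof. Then $r_1<-1$, because the point is not in $\cC_1$. We have $\nu_2^2\le\langle (s_2')^2\rangle=-d\nu_2$, so $\nu_2$ lies between $0$ and $-d$. Thus $p_2+\nu_2\ge\min\{p_2,p_1/|r_1|\}$.

It remains to treat $|r_1|,|r_2|\le1$ with $r_1\ne r_2$. From (\ref{eq:fast}) and (\ref{eq:F}),
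\[
(F_2-F_1)'=r_1u_1^2-r_2u_2^2+p_1u_1-p_2u_2 .
\]
When $s'\ne0$, one relay equals $\pm1$, and the other either equals $\pm1$ or satisfies $r_ku_k=\pm1-p_k$. Both $u_1^2$ and $u_2^2$ are therefore close to $1$. So the displayed derivative is close to $r_1-r_2$ when $s'\ne0$, and it vanishes otherwise. Since $F_2-F_1$ is bounded, $s'=0$ outside a set of bounded measure. \hfill$\square$

\smallskip
Near $\Gamma$ and $\cC$ we need the response of P1 while $u_2=\pm1$. For $p_1<1$, define
\[
z_\pm=\pm1-p_1,\qquad \Phi_\pm=\frac{r_1z_\pm}{\max\{r_1^2,z_\pm^2\}} .
\]
On any time interval with $u_2\equiv\pm1$,
\begin{equation}\label{eq:resp}
\Big|\int(u_1-\Phi_\pm)\,d\tau\Big|\le\ell:=\frac{\ell_1}{1-p_1}.
\end{equation}
Indeed, if $|z_\pm|>|r_1|$, then $u_1^2=1$ and $F_1'=z_\pm(u_1-\Phi_\pm)$. Otherwise $s_1'=-r_1(u_1-\Phi_\pm)$, and (\ref{eq:var}) applies. Set
\[
\kappa=\frac{\Phi_++\Phi_-}2,\quad \zeta=\frac{\Phi_+-\Phi_-}2-r_2,\quad g=p_2-\kappa .
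\]
Direct substitution gives
\begin{equation}\label{eq:table}
\begin{array}{c|c|c}
 &\kappa&\zeta+r_2\\ \hline
|r_1|\le1-p_1&\frac{r_1p_1}{1-p_1^2}&\frac{r_1}{1-p_1^2}\\[3pt]
|r_1-1|\le p_1&1-r_1+\cO(p_1^2)&\frac{1-p_1}{2r_1}+\frac{r_1}{2+2p_1}\\[3pt]
r_1\ge1+p_1&-p_1/r_1&1/r_1
\end{array}
\end{equation}

\begin{lemma}\label{lem:slip}
Let $p_1\le1/2$ and $\ell<\ell_2$, and put $\Lambda=\ell_2/(\ell_2-\ell)$. If $|\zeta|\ge g$, then $\nu_2\ge0$. If $|\zeta|<g$, then for both signs
\begin{equation}\label{eq:low}
\nu_2\ge-\Lambda(1\pm\bar u_2)(g\mp\zeta).
\end{equation}
In either case,
\begin{equation}\label{eq:gain}
p_2+\nu_2\ge\min\{p_2,\ \Lambda(\kappa-p_2\ell/\ell_2)\}.
\end{equation}
If $r_1\ge1-p_1$, then $\nu_1\ge-4p_1$ and
\begin{equation}\label{eq:up}
\nu_2\le\zeta\bar u_2-g+\cO(p_1^2).
\end{equation}
\end{lemma}

\textit{Proof:} Suppose that $s_2$ crosses a band with $u_2=\pm1$ downward, in time $\Delta$. Since $\Phi_\pm\mp r_2-p_2=-(g\mp\zeta)$, (\ref{eq:resp}) gives
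\[
(g\mp\zeta)\Delta\ge\ell_2-\ell>0 .
\]
If $|\zeta|\ge g$, one type of band cannot be crossed downward, so $\nu_2\ge0$. Now let $|\zeta|<g$ and $\nu_2<0$. Each type of band is crossed at least $|\nu_2|/(2\ell_2)$ times per unit time. These crossings occupy at most a fraction $(1\pm\bar u_2)/2$ of the time, which proves (\ref{eq:low}). Averaging its two cases with weights $(g\pm\zeta)/(2g)$ gives $\nu_2\ge-\Lambda g$, and hence (\ref{eq:gain}).

Let $r_1\ge1-p_1$ and $e=\max\{0,1+p_1-r_1\}\le2p_1$. The product $(1-u_1)s_1'$ vanishes unless $u_1=-1$, when it equals $2(u_2+r_1-p_1)$. In both cases it is at least $-e(1-u_2)$. By (\ref{eq:F}), $\nu_1\ge-e(1-\bar u_2)$. Insert this bound in the identity
\begin{equation}\label{eq:id}
\nu_2+\nu_1/r_1=(\bar u_2-p_1)/r_1-r_2\bar u_2-p_2 .
\end{equation}
The affine function $[\bar u_2-p_1+e(1-\bar u_2)]/r_1$ equals $\Phi_+$ at $\bar u_2=1$ and $\Phi_-+e^2/(r_1(1+p_1))$ at $\bar u_2=-1$. This gives (\ref{eq:up}). \hfill$\square$

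\smallskip
We now state the conditions on the game.

\begin{assumption}\label{as}
(a) The payoffs are positive and quasi-concave on $D$, with level curves of nonzero curvature.
(b) The set $\Gamma\cap\{r_1\ge0\}$ is compact, as is $\{J_1\ge m,J_2\ge m\}$ for every $m>0$.
(c) The contract curve is connected and contains a point $\theta^\circ$ with $r=(1,1)$, and $\det(\partial r/\partial\theta)>0$ on it.
\end{assumption}

By (a), the two upper contour sets at a point of $\cC$ meet only at that point. Thus every point of $\cC$, including $\theta^\circ$, is Pareto efficient. Their common tangent is $E=(1/r_1,1)$. Writing vectors as directional derivatives, (a) also gives
\begin{equation}\label{eq:curv}
Er_1>0,\qquad Er_2>0\qquad\text{on }\cC .
\end{equation}

By (c), $r_1$ is a global regular parameter on $\cC$, so $\theta^\circ$ is unique. If $v$ is tangent to $\cC$ and $vr_1>0$, then $vr_2<0$. Now (c) and (\ref{eq:curv}) give $\det[v,E]>0$, which means $vJ_1<0<vJ_2$. In particular,
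\begin{equation}\label{eq:order}
J_i<J_i^\circ,\quad J_j>J_j^\circ\qquad\text{on }\cC_i\setminus\{\theta^\circ\}.
\end{equation}
Since $EJ_2=0$ on $\cC$, it follows that at $\theta^\circ$
\begin{equation}\label{eq:A}
dJ_2=A_1\,dr_1-A_2\,dr_2,\qquad A_1,A_2>0 .
\end{equation}

\section{Stability Analysis}

Define the threshold
\[
y^*=\sup\{J_2(\theta):\theta\in\Gamma,\ r_1\le0\},
\]
with $y^*=0$ if the set is empty. In the models of Section~\ref{sec:quad}, it is the Nash payoff of P2.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and let $X\subset D$ be compact with $J_2>y^*$ on $X$. There are $C,\lambda_0,\mu_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ and $\mu\in(0,\mu_0]$, if $\epsilon$ and $\eta$ are small enough, then for all offsets every solution of (\ref{eq:law})--(\ref{eq:tuning}) starting in $X$ satisfies
\begin{equation}
\|\theta(t)-\theta^\circ\|\le C\mu\qquad\text{for all }t\ge C/\mu .
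\end{equation}
\end{theorem}

\textit{Proof:} We work with average solutions until the last step. Choose $y>y^*$ with $J_2>y$ on $X$. Choose $m\in(0,y)$ smaller than both payoffs on $X$ and on $\Gamma\cap\{r_1\ge0\}$, and let $Q=\{J_1\ge m,J_2\ge m\}$. All estimates are uniform on a compact neighborhood of $Q$, where $\Lambda-1=\cO(\lambda)$. Put
\[
q=\min_ip_i(\theta^\circ),\qquad \chi=\min\{1,A_1/(8A_2)\}.
\]
The number $q$ is a fixed multiple of $\mu$. By (\ref{eq:table}), there is $G>1$ such that $g\le Gq$ wherever $r_1>0$. A constant $L>G$ will be fixed in Step 3. Until then the generic constants $c,C>0$ do not depend on $L$, while the $\cO$ terms and $\mu_0$ may.

\emph{Step 1: Attraction to the contract curve.} Let
\[
W=\{\theta\in Q: r_1\ge1-3q/4,\ |\zeta|\le Lq\}.
\]
By (\ref{eq:table}), $r_1r_2=1+\cO(\mu)$ on $W$. By Assumption~\ref{as}(c) and compactness, $W$ lies within $\cO(\mu)$ of $\cC_1$, and its points with $r_1\le1+p_1$ lie within $\cO(\mu)$ of $\theta^\circ$. At the latter points $p_i\ge q-\cO(\mu^2)$. It follows from (\ref{eq:table}) that on $W$
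\[
r_1\ge1-p_1,\qquad cq\le g\le Gq .
\]
Lemma~\ref{lem:slip} bounds both slip rates below by $-\cO(\mu)$, and the right side of (\ref{eq:id}) is $\cO(\mu)$. Hence $\nu_1=\cO(\mu)$, that is,
\begin{equation}\label{eq:dir}
\dot\theta=\bar u_2E+\cO(\mu).
\end{equation}

If $|\zeta|\ge g$, then $\nu_2\ge0$ and (\ref{eq:up}) give $\zeta\bar u_2\ge g-\cO(\mu^2)$. If $|\zeta|<g$, comparison of (\ref{eq:up}) with both cases of (\ref{eq:low}) gives
\[
|g\bar u_2-\zeta|\le4(\Lambda-1)g+\cO(\mu^2).
\]
For small $\lambda$ and $\mu$, we conclude that on $W\cap\{|\zeta|\ge\chi q/2\}$
\[
\bar u_2\sgn\zeta\ge\tfrac12\min\{|\zeta|/g,\ g/|\zeta|\}.
\]
On both of its smooth branches in $W$, the function $\zeta$ has bounded gradient and satisfies $E\zeta\le-Er_2+\cO(\mu)$. Thus (\ref{eq:curv}) and (\ref{eq:dir}) yield, on the same set,
\begin{equation}\label{eq:attr}
\dot r_1\sgn\zeta>0,\qquad \frac{d|\zeta|}{dt}\le-c\min\Big\{\frac{|\zeta|}g,\frac g{|\zeta|}\Big\}.
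\end{equation}

\emph{Step 2: A trapping set.} Put $y_\mu=J_2^\circ+A_2p_1(\theta^\circ)-A_1q/2$. On $W\cap\{r_1\le1\}$ we have $r_2=1-p_1-\zeta+\cO(\mu^2)$, so (\ref{eq:A}) gives
\begin{equation}\label{eq:cap}
J_2-y_\mu=A_1(r_1-1+q/2)+A_2\zeta+\cO(\mu^2).
\end{equation}
Let $\cT$ consist of the points of $W$ with $|\zeta|\le\chi q$ at which $r_1\ge1-q/4$ or $J_2\ge y_\mu$. By (\ref{eq:order}), $J_2>m$ on $W$. By (\ref{eq:cap}), the boundary of $\cT$ therefore has three parts.
\begin{itemize}
\item On $|\zeta|=\chi q$, the quantity $|\zeta|$ decreases by (\ref{eq:attr}).
\item On $J_2=y_\mu$ with $|r_1-1+q/2|\le q/7$, we have $\kappa\ge q/4$. For small $\lambda$, (\ref{eq:gain}) gives $\dot J_2>0$.
\item On $J_1=m$, the point is away from $\theta^\circ$, so $r_1>1+p_1$ and $\dot J_1=\rho_1$.
\end{itemize}
These strict inequalities hold in neighborhoods of the respective parts. A solution that reaches $\cT$ thus lies in its interior at all later times.

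\emph{Step 3: Reaching the trap.} Let $Q_y=Q\cap\{J_2\ge y\}$. Its face $J_1=m$ misses $\Gamma\cup\cC_2$, so Lemma~\ref{lem:lock} prevents exit through that face. Define
\[
Z=\{\theta\in Q:r_1\ge1-q/4,\ |\zeta|\le Gq\}.
\]
We claim that
\begin{equation}\label{eq:J2}
\dot J_2\ge c\mu\ \text{ on }Q_y\setminus Z,\qquad \dot J_2\ge-C\mu\ \text{ on }Z .
\end{equation}
Since $y>y^*$, there is $c_0\in(0,1/2)$ with $r_1>c_0$ on $\Gamma\cap Q_y$. Where $r_1\le c_0$, Lemma~\ref{lem:lock} applies. Where $c_0\le r_1\le1-q/4$, (\ref{eq:table}) gives $\kappa\ge c\mu$, and (\ref{eq:gain}) applies for small $\lambda$. At the remaining points outside $Z$, $|\zeta|\ge g$ and so $\nu_2\ge0$. The bound on $Z$ follows from (\ref{eq:gain}). This proves the claim.

Consider a solution from $X$ before it reaches $\cT$ or leaves $Q_y$. Whenever it is in $W'=W\cap\{r_1\ge1-q/4\}$, it has $|\zeta|>\chi q$, so (\ref{eq:attr}) applies. If $\zeta>0$, it remains in $W'$ and reaches $\cT$ in time $\cO(\mu)$.

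If $\zeta<0$, both $r_1$ and $|\zeta|$ decrease. Each visit to $W'\cap\{\zeta<0\}$ that starts after $t=0$ must then begin on $\zeta=-Lq$. Such a visit lasts at least $c(L-G)q$ before it can reach $Z$, and it spends at most $Cq$ in $Z$. The total time spent in $Z$ up to time $t$ is consequently at most $Ct/(L-G)+\cO(\mu)$. Fix $L$ so large that (\ref{eq:J2}) implies
\[
J_2(\theta(t))\ge J_2(\theta(0))+c\mu t/2-\cO(\mu^2).
\]
For small $\mu$ the solution cannot reach $J_2=y$. Since $J_2$ is bounded on $Q$, it reaches $\cT$ in time $\cO(1/\mu)$.

\emph{Step 4: Convergence inside the trap.} Points of $\cT$ with $r_1\le1+p_1$ satisfy $J_1\ge J_1^\circ-C\mu$. At all its other points, $\dot J_1=\rho_1$. After a further time $\cO(1/\mu)$, therefore, $J_1\ge J_1^\circ-C\mu$ holds forever. The set $\cT$ lies within $\cO(\mu)$ of $\cC_1$, along which $J_1$ decreases from $J_1^\circ$ with nonzero derivative. Hence $\|\theta-\theta^\circ\|<C\mu$, after enlarging $C$.

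Finally, apply Lemma~\ref{lem:avg} with $X'=X\cup\cT$ and $Y=\cT\cap\{\|\theta-\theta^\circ\|\le C\mu\}$. \hfill$\square$

\section{QUADRATIC DUOPOLIES}\label{sec:quad}

\subsection{Price and Quantity Competition}

Let $\theta_i$ be the markup of a firm facing linear demand. Up to a positive factor, its payoff is
\begin{equation}\label{eq:price}
J_i=\theta_i(a_i-\theta_i+\gamma_i\theta_j),
\end{equation}
where we take $a_i>0$ and $0<\gamma_i<1$. Let $D$ be the bounded polygon on which markups and demands are positive. Each $\log J_i$ has a negative definite Hessian. The relations
\[
(2-\gamma_ir_i)\theta_i-\gamma_i\theta_j=a_i,\qquad J_i=(1-\gamma_ir_i)\theta_i^2
\]
show that $r$ is a diffeomorphism from $D$ onto $\{r_1<1/\gamma_1,\ r_2<1/\gamma_2\}$. Indeed, on that set the matrix of this linear system for $\theta$ has a positive determinant and an entrywise positive inverse. It follows also that $\partial\theta/\partial r$ has positive entries and a positive determinant. Thus Assumption~\ref{as} holds.

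If $r_1,r_2\le0$, then $\theta_1\le\theta_1^*$. Consequently,
\begin{equation}\label{eq:neg}
r_1,r_2\le0\ \Longrightarrow\ J_2(\theta)\le J_2(\theta_1^*,\theta_2)\le J_2(\theta^*),
\end{equation}
and $y^*=J_2(\theta^*)$.

For quantity competition, take $J_i=x_iP$ with $P=1-x_1-x_2$, on the triangle $x_1,x_2,P>0$, and put $\theta=-x$. Then $r_i=P/x_i-1$ defines an orientation-preserving diffeomorphism onto $(-1,\infty)^2$, and Assumption~\ref{as} holds in the same way. On $\Gamma$, $J_i=(1+r_1)/(3+r_1)^2$, so $y^*$ is the Nash payoff $1/9$. Theorem~\ref{th:main} selects the cartel output $x_i=1/4$, while the Nash output is $1/3$.

\subsection{Arbitrary Distinct Frequencies}

From now on, consider (\ref{eq:price}) with $a_i=1$ and $\gamma_i=\gamma$. Then
\[
\theta_i^*=\frac1{2-\gamma},\quad \theta_i^\circ=\frac1{2-2\gamma},\quad J_i^\circ=J^\circ=\frac1{4-4\gamma}.
\]
The point $\theta^\circ$ maximizes the strictly concave function $J_1+J_2$. For $\gamma=0.8$, its markup is three times the Nash markup. We shall use
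\begin{equation}\label{eq:sym}
\begin{aligned}
\sgn(r_1-r_2)&=\sgn(\theta_1-\theta_2),\\
J_2-J_1&=(\theta_1-\theta_2)(\theta_1+\theta_2-1).
\end{aligned}
\end{equation}

\begin{theorem}\label{th:sym}
In this symmetric game, let $\rho_1=\rho_2=\mu$ and fix any $\lambda=\omega_2/\omega_1\in(0,1)$. Let $\delta>0$, and let $X$ be a compact subset of
\[
\{\theta\in D:\theta_1\ne\theta_2,\ \theta_1+\theta_2>1\}.
\]
For each small $\mu$, if $\epsilon$ and $\eta$ are small enough, every solution of (\ref{eq:law}) starting in $X$ satisfies $\|\theta(t)-\theta^\circ\|\le\delta$ for all $t\ge J^\circ/\mu$.
\end{theorem}

The displayed set contains almost every point of a neighborhood of the Nash equilibrium.

\textit{Proof:} The sets
\[
Y=\{J_1\ge J^\circ-2\alpha,\ J_2\ge J^\circ-\alpha\}
\]
shrink to $\theta^\circ$ as $\alpha\downarrow0$. Fix $\alpha$ so that $Y$ lies in the $\delta$-ball and $r_1>\lambda$ on $Y$.

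The face $J_1=J^\circ-2\alpha$ misses $\Gamma\cup\cC_2$, so $\dot J_1>0$ near it by Lemma~\ref{lem:lock}. The face $J_2=J^\circ-\alpha$ misses $\cC_1$. Where it meets $\Gamma$, we have $b_1=b_2$ and $\lambda<r_1<1$, and so
\[
\kappa-p_2\ell/\ell_2=(r_1-\lambda)p_1+\cO(\mu^2).
\]
Thus (\ref{eq:gain}) gives $\dot J_2>0$ in a fixed neighborhood of that intersection. Lemma~\ref{lem:lock} covers the rest of the face. Average solutions that reach $Y$ therefore move into its interior and stay there.

Now start in $X$ with $\theta_1>\theta_2$. The other case is symmetric, since we use only Lemma~\ref{lem:lock}. Choose $m>0$ below both payoffs on $X$, and $\alpha'\in(0,\alpha/4)$ below $|J_2-J_1|$ on $X$. By (\ref{eq:sym}), the set
\[
S=\{\theta_1>\theta_2,\ J_1\ge m,\ J_2-J_1\ge\alpha'\}
\]
is compact, and on it $r_1>r_2$ and $2\theta_1-1>|2\theta_2-1|$.

If $r_1r_2=1$ at a point of $S$, then $\nabla(J_2-J_1)$ is parallel to $\nabla J_1$, so $2\theta_1-1=r_1(2\theta_2-1)$. This gives $|r_1|>1$, and $r_1>r_2$ forces $r_1>1$. Lemma~\ref{lem:lock} now yields $\dot J_1=\mu$ throughout $S$.

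On the part of $S$ with $J_1\le J^\circ-\alpha/2$ and $J_2-J_1\le\alpha/4$, (\ref{eq:order}) excludes $r_1r_2=1$, so $\dot J_2=\mu$ as well. Hence the solution stays in $S$ until $J_1\ge J^\circ-\alpha/2$. This occurs before time $J^\circ/\mu$, and the solution is then in $Y$. Apply Lemma~\ref{lem:avg} with $X'=X\cup Y$. \hfill$\square$

\subsection{A Single Sliding-Mode Player}

Call P2 an \emph{$h$-climber} if $\dot\theta_2=\pm1$ and there are $\tau_2,T_2,\eta_2>0$ such that the following hold in $D$, for every motion of P1 with $|\dot\theta_1|\le1$.
\begin{itemize}
\item Reversals of $\dot\theta_2$ are at least $\tau_2$ apart.
\item Suppose that $|J_2-f(\theta_2)|\le\eta_2$ on $[t_0,t]$, where $t-t_0\le T_2$ and $f$ is continuous and unimodal. Then $f(\theta_2(t))\ge f(\theta_2(t_0))-h$. If $t-t_0=T_2$, then also $f(\theta_2(t))\ge\max f-h$.
\end{itemize}
The second condition asks only that P2 can optimize a static map.

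An example is the classical peak-holding rule \cite{DL}, which reverses when the payoff falls $h/4$ below its maximum since the last reversal. Take $\eta_2<h/8$ and $T_2$ greater than three times the diameter of $D$. This rule loses less than $h$ before its second reversal in the interval. It then heads toward a maximizer of $f$, passes it, and remains within $h/2$ of the maximum value. Its reversals are separated because $\dot J_2$ is bounded.

\begin{theorem}\label{th:one}
In the symmetric price game, let $\delta>0$, and let $X$ be a compact subset of $D^*=\{\theta\in D:J_2>J_2(\theta^*)\}$. There are $h,C>0$ with the following property. Let P2 be any $h$-climber, and let P1 use (\ref{eq:law}) with $\rho_1=\mu$, $\epsilon_1=\epsilon$, and $|n_1|\le\eta\epsilon$. For each small $\mu$, if $\epsilon$ and $\eta$ are small enough, every solution starting in $X$ satisfies $\|\theta(t)-\theta^\circ\|\le\delta$ for all $t\ge C/\mu$. The required smallness may depend on the climber.
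\end{theorem}

\textit{Proof:} Shrink $\delta$ and enlarge $X$ so that $X$ contains the closed $\delta$-ball $Y$ about $\theta^\circ$. As in Lemma~\ref{lem:avg}, it suffices to study uniform limits of solutions as $\epsilon,\eta\to0$. These inherit the climber conditions with $\eta_2/2$ in place of $\eta_2$. Between reversals, the same averaging argument and (\ref{eq:resp}) give $\dot\theta_1=\Phi_\pm$. Hence
\begin{equation}\label{eq:leaf}
\dot\theta_1=\psi(r_1)\dot\theta_2+w,\qquad \psi(x)=\frac{x}{\max\{1,x^2\}},
\end{equation}
where $w=\cO(\mu)$ on compact sets. More precisely,
\begin{equation}\label{eq:w}
w=\begin{cases}r_1p_1/(1\mp p_1),&|r_1|\le1-p_1,\\ -p_1/r_1,&|r_1|\ge1+p_1 .\end{cases}
\end{equation}

Call a maximal solution of $d\theta_1/d\theta_2=\psi(r_1)$ in $D^*$ a \emph{leaf}. Let $Q=\{J_1\ge m,J_2\ge y\}$ contain $X$ in its interior, with $0<m<(1-\gamma)/9$ and $y>J_2(\theta^*)$. Where $|r_1|\le1$, we have $\theta_1\ge1/3$ and $J_1\ge(1-\gamma)/9$. So $|r_1|>1$ near the face $J_1=m$. There $J_1$ is constant along leaves and increases along (\ref{eq:leaf}). Neither a leaf nor a solution can exit $Q$ through that face.

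Along a leaf, $dJ_2/d\theta_2=b_2(\psi(r_1)-r_2)$. By (\ref{eq:neg}) and (\ref{eq:sym}), this derivative is positive exactly where $\theta_1>\theta_2$ and $r_1r_2<1$, and it vanishes exactly on $\Gamma\cup\cC_1$. As $\theta_2$ increases, a leaf cannot enter the positive region, because $\theta_1-\theta_2$ is nonincreasing and $E(r_1r_2)>0$ on $\cC_1$. Leaves are also transverse to $\Gamma\cup\cC_1$ away from $\theta^\circ$. Thus $J_2$ is unimodal on every leaf that meets $Q$, with a unique maximizer.

Let $V(\theta)$ be the maximum of $J_2$ on the leaf through $\theta$. The maximizer has $0<r_1<1$ if $V<J^\circ$, equals $\theta^\circ$ if $V=J^\circ$, and has $r_1>1$ if $V>J^\circ$. By Gronwall's inequality, the $\theta_1$-distance between nearby leaves changes by bounded factors on compact segments. Since $\partial_1J_2>0$, the function $V$ is locally Lipschitz, and its difference quotients in $\theta_1$ lie between positive constants on $Q$. It is constant on leaves. Therefore $\dot V$ is $w$ times a factor that lies between these constants.

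While the solution is in $Q$, over a time $T_2$ it stays within $\cO(\mu)$ of its starting leaf, again by Gronwall's inequality. Let $f$ be $J_2$ along that leaf, extended by constants. For small $\mu$, the climber condition gives $J_2\ge J_2(\theta(0))-2h$ on $[0,T_2]$ and
\begin{equation}\label{eq:top}
J_2\ge V-2h\qquad\text{for }t\ge T_2 .
\end{equation}

As $h\downarrow0$, the compact subset of $Q$ defined by (\ref{eq:top}) shrinks to the set of leaf maximizers. Choose $\alpha>0$ small, and then $h$ small. On that subset, (\ref{eq:w}) gives $\dot V\ge c\mu$ if $V\le J^\circ-\alpha$ and $\dot V\le-c\mu$ if $V\ge J^\circ+\alpha$. Its remaining points lie within $\delta/2$ of $\theta^\circ$. In particular,
\[
J_2\ge\min\{J_2(\theta(0)),J^\circ-\alpha\}-3h>y,
\]
so the solution never leaves $Q$. After time $C/\mu$ it stays in the interior of $Y$. The compactness and restart argument of Lemma~\ref{lem:avg} completes the proof. \hfill$\square$

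\smallskip
Equations (\ref{eq:leaf}) and (\ref{eq:w}) display the mechanism. For $0<r_1<1$, P1 partly matches the price changes of a rival that it cannot observe. The ramp makes it match increases slightly more than cuts. This bias changes sign at $r_1=1$, where the matching becomes complete.

\section{CONCLUSIONS}

The high gains and narrow bands that make a sliding-mode extremum seeker accurate on its own also make it respond to a rival's moves. Under the stated conditions, this response leads a duopoly to a neighborhood of the Kantian equilibrium in finite time. The selected efficient point depends on the ratio of the gains, and not on the ramp slopes, offsets, or initial condition. Sliding-mode ES therefore cannot be assumed to seek a Nash equilibrium when it is deployed in a game.

The results give convergence to a residual set, and the admissible tuning depends on the compact set of initial conditions. We make no claim about initial conditions outside the stated sets. Explicit bounds on the band widths, and games with three or more players, remain open.

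\end{document}
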